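# Towards the Human Bound: Nearly Optimal Data-dependent Masking for Bounded-width Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

If removing $K$ tokens erases the unsafe meaning of a prompt, its semantic robustness radius is less than $K$. Chen et al. (2026) call this the Human Bound and leave open whether data-dependent noise can approach it with a tractable certificate. We answer this question for masking kernels and knapsack certificates with a positive estimation slack. We assume that evidence is monotone and is carried by sets of at most $w$ tokens, and we fix $w$ and the threshold.

First, for $w\ge3$, we construct prompts on most of which every masking kernel, at any computational cost, certifies only $O(K\log\log K/\log K)$ substitutions. Second, we give a polynomial-time kernel that certifies $\Omega(K/\log K)$ substitutions on every prompt whose fragments are scored correctly by a black-box model. Its certificate has a closed form and remains sound for every scorer and base model. It also covers insertions and deletions when evidence depends only on the visible subsequence. In comparison, kernels that choose positions independently of the prompt, or from the tokens already revealed, attain only $\Theta(K^{1/w})$ in the worst case.

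## 1 Introduction

Randomized smoothing certifies a language model by running it on corrupted copies of a prompt. The corruption must hide the attacker's tokens while keeping enough of the original text to identify the request. Chen et al. (2026) express the limits of this approach through the number $K(x)$ of tokens whose removal destroys the unsafe meaning of a prompt $x$. Their Human Bound caps the semantic radius at $K(x)-1$. Their Bayesian Bound describes a further loss caused by independent noise, and this loss grows with prompt length in their experiments.

They suggest data-dependent noise as the remedy and leave its certification open. The difficulty is that a rule which reads the prompt can be attacked. Suppose that we draw $n$ masks and use the one that a language model finds most informative. One adversarial token can then make every mask containing it look best.

In this work, we determine how much data dependence can gain, up to a factor $\log\log K$, for every fixed witness size $w\ge3$. Here a *witness* is a set of at most $w$ tokens that supports the judgment, such as an action together with its target. We assume that revealing more tokens never removes evidence. Table 1 summarizes the results.

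| Masking kernel | Achievable radius | Worst-case limit |
|---|---|---|
| Data-independent or sequential | $\Omega(K^{1/w})$ | $O(K^{1/w})$ |
| Arbitrary data-dependent | $\Omega(K/\log K)$ | $O(K\log\log K/\log K)$ |

*Table 1: Certified radius (Definition 3.2) for fixed $w\ge3$ and a fixed threshold. The data-dependent kernel needs a scorer that is correct on fragments of the clean prompt.*

We make three contributions.

1. **The Human Bound is out of reach.** Already for $w=2$, no masking kernel guarantees a constant fraction of it. For $w\ge3$, the loss is at least of order $\log K/\log\log K$ (Theorem 3.4).
2. **A logarithmic loss suffices.** We select among random masks while capping the total probability of revealing each token. The resulting kernel is certified even if the attacker controls the scorer on every fragment that the attack touches (Theorems 4.1 and 4.3).
3. **Simpler designs cannot obtain this gain.** Sequential masking remains at $K^{1/w}$ in the worst case. Data-dependent uniform replacement improves the keep rate by at most $O(\log w)$ if it must preserve the uniform kernel's certificate (Section 5).

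## 2 Background and Preliminaries

**Masking certificates.** Likelihood-ratio certificates were developed for Gaussian noise by Cohen et al. (2019) and for discrete noise by Lee et al. (2019). Random ablation certifies substitutions (Levine & Feizi, 2020), and random deletion certifies edits (Huang et al., 2023). Chen et al. (2026) cast the certificate as a knapsack problem. Recent work treats jailbreaks (Cheng et al., 2026) and heterogeneous inputs (Delattre et al., 2026).

**Data-dependent noise.** For images, Súkeník et al. (2022) show that input-dependent Gaussian variance is severely constrained in high dimension. Lyu et al. (2024) certify noise that adapts to earlier noisy observations. The sequential kernels of Section 5.1 are a masking analogue of their approach. We know of no earlier result that compares optimal data-dependent masking with the Human Bound.

**Stable selection.** Our kernel is a constrained exponential mechanism (McSherry & Talwar, 2007). Its analysis uses stability from regularization (Bousquet & Elisseeff, 2002) and the Pythagorean inequality of Csiszár (1975). Capacity constraints also limit a vertex's influence in node-private graph analysis (Kasiviswanathan et al., 2013). Selection among private candidates (Liu & Talwar, 2019) and low-sensitivity matching (Varma & Yoshida, 2021) are related problems. Exponents of the form $1/w$ are familiar from sample-based simulation of local algorithms (Dall'Agnol et al., 2020; Goldberg et al., 2026).

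**Ingredients of the upper bound.** We use quantized heavy-tailed projections, as in Datar et al. (2004), and small-set expansion, as in hashing lower bounds (Motwani et al., 2007). We also use the fact that symmetric variables without a mean can be coupled to have a biased sum. Our coupling adapts the constructions studied by Puccetti et al. (2019).

## 3 Upper Bounding the Certified Radius via Rare Evidence

### 3.1 Formulation of Data-dependent Masking

A prompt is a string $x\in\mathcal V^N$ with $|\mathcal V|\ge2$, and $\mathcal D$ is Hamming distance. For $W\subseteq[N]$, the *fragment* $x_W$ keeps the positions in $W$ and masks the rest.

**Definition 3.1 (Evidence).** An *oracle of width $w$* is a $\{0,1\}$-valued function $\mathcal O$ on fragments with three properties:

- It vanishes on the fully masked string.
- It does not decrease when more tokens are revealed.
- Every fragment with value 1 contains a fragment with value 1 and at most $w$ visible tokens.

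A *witness* of $x$ is a set $T$ with $|T|\le w$ and $\mathcal O(x_T)=1$. We let $K(x)$ be the smallest size of a set meeting every witness.

Equivalently, $K(x)$ is the fewest positions whose masking removes all evidence, as in Chen et al. (2026). The union of a maximal disjoint family of witnesses meets every witness. Hence

$$x\text{ has at least }K(x)/w\text{ pairwise disjoint witnesses.}\tag{1}$$

A *masking kernel* $p(z|x)$ assigns to each prompt an arbitrary distribution on its fragments. For a base model $f$ with values in $[0,1]$, write $g(x)=\mathbb E_{p(z|x)}f(z)$. Let $p_A(x)=\mathbb E_{p(z|x)}\mathcal O(z)$ be the probability that evidence survives.

**Definition 3.2 (Certified radius).** For $0<\tau\le1/4$, let $r_\tau(x)$ be the largest $d\in[N]$ such that, for every base model $f$,

$$g(x)\ge p_A(x)-\tau\quad\Longrightarrow\quad g(x')\ge\tau\ \text{ whenever }\mathcal D(x,x')\le d.$$

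Set $r_\tau(x)=0$ if there is no such $d$.

This is the exact fractional knapsack certificate, evaluated at a lower estimate of $p_A$. Monte Carlo certification always incurs such a slack. We set it equal to the threshold to save a parameter. With another slack $\varepsilon>0$, our upper bounds hold with $\min\{\tau,\varepsilon\}$ in place of $\tau$.

In the *edit setting*, prompts have length at most $N$, the fragment $x_W$ is the subsequence indexed by $W$, and $\mathcal D$ is edit distance. Section 4 covers both settings. Elsewhere we consider substitutions.

### 3.2 No Masking Kernel Reaches the Human Bound

Define the *evidence overlap*

$$\operatorname{ov}(x,x')=\sum_{z:\,\mathcal O(z)=1}\min\{p(z|x),p(z|x')\}.$$

**Lemma 3.3.** If $\operatorname{ov}(x,x')<\tau$, then $r_\tau(x)<\max\{1,\mathcal D(x,x')\}$.

*Proof.* Let $f$ indicate the fragments with $\mathcal O(z)=1$ and $p(z|x)>p(z|x')$. Then $g(x)\ge p_A(x)-\operatorname{ov}(x,x')$ and $g(x')\le\operatorname{ov}(x,x')$. ∎

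Changing every token in a set that meets all witnesses gives overlap zero. This recovers the Human Bound $r_\tau(x)\le K(x)-1$ when $K(x)\ge1$. The true limit can be smaller by an unbounded factor.

**Theorem 3.4** (Proof in Appendix A). There is an absolute constant $C$ with the following property. For infinitely many $N$, there are an oracle of width 3 over 128 tokens and a distribution on prompts of length $N$, all with $K(x)\ge N/16$. For every masking kernel and every $0<\tau\le1/4$, a prompt from this distribution satisfies, with probability at least $0.99$,

$$r_\tau(x)\le C\,K(x)\,\ln(1/\tau)\,\frac{\ln\ln K(x)}{\ln K(x)}.$$

For width 2, the same statement holds with the last fraction replaced by its square root.

Intuitively, each prompt in the construction encodes a hidden string of $s=\Theta(\log N)$ bits. Flipping one hidden bit changes only an $O(\log s/s)$ fraction of the tokens. However, each witness occurs for only an $e^{-\Omega(s)}$ fraction of the hidden strings. Such small subsets of the cube consist almost entirely of boundary, so a few flips force the kernel to change the evidence it shows. This happens even though a linear number of disjoint witnesses survive the attack.

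## 4 Lower Bounding the Certified Radius via Capped Selection

### 4.1 Certified Robustness for an Arbitrary Scorer

Let $\ell$ be any function from fragments to $[0,1]$. For example, $\ell(z)$ could be a language model's judgment that $z$ no longer expresses a complete request.

**Algorithm 1 (Capped selection).** The parameters are integers $k,n\ge1$ and a weight $A>0$.

1. Set $W_0=\varnothing$. Draw independent masks $W_1,\dots,W_n$, each keeping every position independently with probability $1/k$.
2. Set $\nu_0=1/2$ and $\nu_j=1/(2n)$ for $j\ge1$. Find the probability vector $y=(y_0,\dots,y_n)$ minimizing
$$F(y)=A\sum_jy_j\,\ell(x_{W_j})+\mathrm{KL}(y\|\nu),\quad\text{s.t.}\quad\sum_{j:\,i\in W_j}y_j\le\frac3k\ \text{ for every position }i.\tag{2}$$
3. Draw $j\sim y$ and return $x_{W_j}$.

The caps limit the weight of masks that contain an attacked position. The KL term then limits how far that weight can move the rest of the solution.

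Write $\mathrm{kl}_+(p\|q)$ for the binary relative entropy when $p>q$, and set it to zero when $p\le q$.

**Theorem 4.1** (Proof in Appendix B.1). In either setting, let $\mathcal D(x,x')\le d$ and $\gamma=3d/k$. For every scorer $\ell$ and base model $f$, Algorithm 1 satisfies

$$\mathrm{kl}_+\big(g(x)-\gamma\,\big\|\,g(x')\big)\le(2A+3)\gamma.\tag{3}$$

In particular, $g(x')\ge g(x)-\gamma-\sqrt{(A+3/2)\gamma}$.

This theorem makes no assumption about evidence or about the scorer's accuracy. Like the knapsack certificate, it requires only a lower bound on $g(x)$.

The selection is also nearly optimal. If $\pi$ is any feasible vector in (2), then $F(y)\le F(\pi)$ gives

$$\mathbb E_y\ell\le\mathbb E_\pi\ell+\frac{\mathrm{KL}(\pi\|\nu)}A\le\mathbb E_\pi\ell+\frac{\ln(2n)}A.\tag{4}$$

Thus, competing with the best capped choice among $n$ masks, to a fixed accuracy, costs only a factor $O(\log n)$ in radius.

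### 4.2 Certified Robustness under Bounded-width Evidence

For a given $k$, set

$$m=\lceil4\ln(40N)\rceil,\qquad n=2mk^{w+1},\qquad A=20\ln(4k^w).\tag{5}$$

**Proposition 4.2** (Proof in Appendix B.2). Suppose that $x$ has $k$ disjoint witnesses for an oracle of width $w$, and that $\ell=1-\mathcal O$ on the fragments of $x$. With parameters (5), Algorithm 1 has $p_A(x)\ge0.9$.

A fixed target $k$ therefore needs $O(k^{w+1}\log N)$ scorer calls per sample. To serve all prompts with one kernel, we choose $k$ from the prompt in a stable way.

**Algorithm 2 (Self-tuned selection).**

1. Let $\kappa(x)$ be the least total weight of a nonnegative weighting of positions that gives weight at least 1 to every set $T$ with $1\le|T|\le w$ and $\ell(x_T)=0$.
2. Draw $U$ uniformly from $[0,1]$. Set $k=\max\{1,2^{\lfloor\log_2(\kappa(x)/w)-U\rfloor}\}$, with $k=1$ if $\kappa(x)=0$.
3. Run Algorithm 1 with parameters (5).

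**Theorem 4.3** (Proof in Appendix B.3). In either setting, let $\mathcal O$ have width $w$. Suppose that $K(x)\ge1$ and that $\ell=1-\mathcal O$ on the fragments of $x$. The scorer may be arbitrary elsewhere. Then Algorithm 2 has $p_A(x)\ge0.9$ and, for every $0<\tau\le1/4$,

$$r_\tau(x)\ge\left\lfloor\frac{c\,K(x)}{w^3}\min\left\{1,\frac{\ln(1/\tau)}{\ln(2K(x))}\right\}\right\rfloor,\qquad c=10^{-5}.$$

The bound depends on neither the prompt length nor the vocabulary size.

**Tractability.** Algorithm 2 makes $N^{O(w)}$ scorer calls and solves one linear and one convex program of that size. By (6) in Appendix B and Pinsker's inequality, a feasible solution of (2) with objective error $\eta$ changes the output law by at most $\sqrt{\eta/2}$ in total variation. For fixed $w$, the kernel can therefore be sampled to any prescribed accuracy in polynomial time.

**Tightness of the bound.** Fix $w\ge3$. Theorem 3.4 and the Human Bound show that no masking kernel improves the worst-case guarantee of Theorem 4.3 by more than $O(\log\log K)$. This holds at every threshold $\tau\le1/4$, even if the competing kernel is certified by an exact knapsack solver.

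## 5 Case Studies

### 5.1 Certified Robustness on Absorbing and Sequential Kernels

A masking kernel is *sequential* if it reveals positions one at a time. It chooses the next position, or stops, using only its randomness and the tokens already revealed, and it outputs everything it has revealed. This class contains the absorbing kernel, block masking, and every other data-independent mask distribution.

**Theorem 5.1** (Proof in Appendix C.1). Let $K\ge3w$ and $0<\tau\le1/4$.

1. There is an oracle of width $w$ over $K$ tokens for which every sequential kernel has a prompt with $K(x)=K$ and $r_\tau(x)\le\lceil(3K/\tau)^{1/w}\ln(3/\tau)\rceil$.
2. For every oracle of width $w$, the absorbing kernel with keep rate $(3w/K)^{1/w}$ has $r_\tau(x)\ge\lfloor0.45\,(K/(3w))^{1/w}\rfloor$ whenever $K(x)\ge K$.

For fixed $w\ge2$, capped selection therefore gives a polynomial improvement in the worst case over all these kernels.

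### 5.2 Certified Robustness on Uniform Kernels

A *replacement kernel* chooses a kept set $W$ by any data-dependent rule and fills the other positions with independent uniform tokens. The uniform kernel is the case where each position is kept independently with probability $\rho$. Its likelihood ratios give, for every base model,

$$g(x')\ge\Lambda^{-\mathcal D(x,x')}g(x),\qquad\Lambda=1+\frac{\rho|\mathcal V|}{1-\rho}.$$

**Proposition 5.2** (Proof in Appendix C.2). Let $\mathcal O$ have width $w\ge2$, and let $1/|\mathcal V|\le\rho\le1/2$. Suppose that a replacement kernel satisfies this inequality at $x$ for every base model and all $\mathcal D(x,x')\le w$. Suppose also that it keeps a witness of $x$ with probability at least $1/2$. Then keeping positions independently at rate $\min\{1,C\rho\log w\}$ retains a witness with probability at least $0.9$, where $C$ is absolute.

Chen et al. (2026) show that the uniform kernel has the stronger certificate at matched $p_A$. Proposition 5.2 shows that preserving this certificate leaves little to gain from choosing where to perturb.

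## 6 Conclusion and Future Work

### 6.1 Conclusion

For monotone evidence of fixed width $w\ge3$ and a fixed threshold, the best worst-case radius of data-dependent masking is $K/\log K$, up to a factor $\log\log K$. One polynomial-time kernel with a closed-form certificate attains it, given a scorer that is correct on clean fragments. Data dependence removes the polynomial loss of independent masking, but it cannot close the gap to the Human Bound.

### 6.2 Future Extensions

The factor $\log\log K$ remains open for $w\ge3$, and the gap is larger for $w=2$. We also do not know whether a comparable radius is possible with a number of scorer calls polynomial in both $N$ and $w$.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- H. Chen, Z. Wei, Y. Huang, Y. Dong, J. Zhu. Towards the worst-case robustness of large language models. *TMLR*, 2026. arXiv:2501.19040.
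- Z. Cheng, J. Yang, W. Dai, J. Sun. Provable defense framework for LLM jailbreaks via noise-augumented alignment. arXiv:2602.01587, 2026.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- M. Dall'Agnol, T. Gur, O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and verification. arXiv:2010.04985, 2020.
- M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.
- B. Delattre, H. Wu, P. Caillon, W. Y. B. Lim, Y. Cao. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. arXiv:2605.12876, 2026.
- K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.
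- G. Goldberg, T. Gur, S. Saraogi. Lower bounds for adaptive relaxed locally decodable codes via the capped Horvitz–Thompson estimator. arXiv:2611.04678, 2026.
- Z. Huang et al. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. *NeurIPS*, 2023.
- S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.
- G.-H. Lee, Y. Yuan, S. Chang, T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.
- A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.
- J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019.
- S. Lyu et al. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
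- E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
- R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 2007.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Puccetti, P. Rigo, B. Wang, R. Wang. Centers of probability measures without the mean. *Journal of Theoretical Probability*, 2019.
- P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
- N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

## A Proof of Theorem 3.4

We use the small-set expansion theorem (O'Donnell, 2014, Section 9.5). Let $u$ be uniform on $\{\pm1\}^s$, and obtain $v$ by flipping each coordinate independently with probability $\theta\le1/2$. Every set $E$ of density $\alpha$ satisfies

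$$\Pr(u\in E,\ v\in E)\le\alpha^{1/(1-\theta)}\le\alpha^{1+\theta}.$$

**Step 1: Three symmetric variables with a nonnegative sum.** Choose the multiset $\{1,0,0\}$ with probability $1/2$. For each $j\ge0$, choose $\{2^{j+1},-2^j,-2^j\}$ with probability $2^{-j-2}$. Order the chosen multiset uniformly to obtain $(\xi_1,\xi_2,\xi_3)$. Each variable has the symmetric law

$$\lambda(0)=\frac13,\qquad\lambda(2^j)=\lambda(-2^j)=\frac{2^{-j-1}}3\quad(j\ge0).$$

The sum $\xi_1+\xi_2+\xi_3$ is uniform on $\{0,1\}$. The entropy of $\lambda$ is $h_2(1/3)+2<3$ bits, where $h_2$ is binary entropy.

**Step 2: Construct the prompts and the oracle.** Fix an integer $J\ge7$, and set $q=2^J$, $s=q/4$ and $L=2^{32s}$. A *type* is a pair $(a,b)\in\mathbb Z_q^s\times\mathbb Z_q$. Let $\mu$ be the law under which all coordinates are independent, $a_i\sim\lambda$ modulo $q$, and $b$ is uniform. Its entropy is at most $3s+J\le4s$ bits.

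Create $\lfloor L\mu(a,b)\rfloor$ positions of each type, so that $N\le L$. A type has no position exactly when $\log_2(1/\mu(a,b))>32s$. By Markov's inequality, these types have total mass at most $1/8$.

Divide $\mathbb Z_q$ into 128 equal arcs. For $u\in\{\pm1\}^s$, define the prompt $x^u$ as follows. Its token at a position of type $(a,b)$ is the index of the arc containing $\langle a,u\rangle+b$.

Call a fragment *rare* if it has at most three visible tokens and is a fragment of $x^u$ for a positive fraction of all $u$ that is at most $e^{-s/24}$. Set $\mathcal O(z)=1$ exactly when $z$ contains a rare fragment. This oracle has width 3. The prompt distribution is that of $x^u$ for uniform $u$.

**Step 3: Every prompt has $K(x^u)\ge L/16$.** Fix $u$. For each $i\in[s]$, draw an independent triple $(\xi_{1i},\xi_{2i},\xi_{3i})$ from Step 1. For $h=1,2,3$, put $a_{hi}=u_i\xi_{hi}\bmod q$ and draw $b_h$ uniformly. Since $\lambda$ is symmetric, each type $(a_h,b_h)$ has law $\mu$.

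Let $I$ be the set of coordinates whose triple sums to 1. Hoeffding's inequality gives $|I|\ge s/3$ with probability at least $1-e^{-s/18}\ge3/4$. We claim that, on this event, any choice of one position of each of the three types is a witness of $x^u$.

Suppose that $x^v$ agrees with $x^u$ at these positions. Then each $\langle a_h,u-v\rangle$ is congruent to an integer of absolute value less than $q/128$. Moreover,

$$\sum_{h=1}^3\langle a_h,u-v\rangle\equiv\sum_{i\in I}u_i(u_i-v_i)=2\Delta\pmod q,\qquad\Delta=|\{i\in I:v_i\ne u_i\}|.$$

Since $0\le2\Delta\le q/2$, it follows that $2\Delta<3q/128$. Hence $\Delta<3s/64<|I|/4$. By Hoeffding's inequality, at most an $e^{-|I|/8}\le e^{-s/24}$ fraction of all $v$ satisfy this. The claim follows.

Now let $S$ meet every witness of $x^u$. Call a type *dead* if it has no position outside $S$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,

$$\mu(\text{dead})\le\frac18+\frac{2|S|}L.$$

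Whenever $|I|\ge s/3$, one of the three types must be dead. Therefore $3\mu(\text{dead})\ge3/4$, which gives $|S|\ge L/16\ge N/16$.

**Step 4: One hidden bit changes few tokens.** Let $|\cdot|_q$ denote circular distance from zero. Flipping $u_i$ shifts $\langle a,u\rangle$ by $\pm2a_i$. For uniform $b$, the arc changes with probability at most $256|a_i|_q/q$. Also,

$$\mathbb E|a_i|_q=\sum_{j=0}^{J-1}2^j\cdot\frac{2^{-j}}3=\frac J3.$$

Each type has at most $L\mu(a,b)$ positions. Thus, for every $u$, one flip changes at most $256LJ/(3q)\le22LJ/s$ tokens.

**Step 5: A few flips destroy the overlap.** Fix a masking kernel and put $t=24\ln(200/\tau)$. We show that

$$r_\tau(x^u)\le44\,tLJ/s$$

for at least 99% of all $u$. If $t>s/2$, the right side exceeds $N$ and there is nothing to prove. Otherwise take $\theta=t/s$.

For a fragment $z$ with $\mathcal O(z)=1$, the function $\phi_z(u)=p(z|x^u)$ is supported on a set of density at most $e^{-s/24}$. Applying small-set expansion to its superlevel sets gives

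$$\mathbb E\min\{\phi_z(u),\phi_z(v)\}=\int_0^1\Pr\big(\phi_z(u)>\sigma,\ \phi_z(v)>\sigma\big)\,d\sigma\le e^{-t/24}\,\mathbb E\phi_z(u).$$

Summing over these $z$, we obtain $\mathbb E\operatorname{ov}(x^u,x^v)\le\tau/200$.

Call $u$ *stable* if $\operatorname{ov}(x^u,x^v)\ge\tau$ for every $v$ within $2t$ flips. Given $u$, Markov's inequality puts the random $v$ within $2t$ flips with probability at least $1/2$. Hence $\Pr(u\text{ stable})\cdot\tau/2\le\tau/200$, so at most 1% of all $u$ are stable. For every other $u$, Step 4 and Lemma 3.3 give the desired bound.

Finally, $L/16\le K(x^u)\le L$ implies $s=\Theta(\ln K(x^u))$ and $J=\Theta(\ln\ln K(x^u))$. Since $t=O(\ln(1/\tau))$, this proves the theorem for width 3.

**Step 6: Width two.** Replace $\lambda$ by $\lambda(a)\propto e^{-\eta|a|}$ on $\mathbb Z$, where $\eta=1/(2\sqrt s)$. Then $\mu$ has entropy $H=O(s\log s)$ bits. Take $L=2^{\lceil8H\rceil}$, so that types without positions again have mass at most $1/8$. Allow rare fragments only two visible tokens.

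In Step 3, use the pairs $(\xi_i,1-\xi_i)$ with $\xi_i\sim\lambda$, so that $I=[s]$. The first type has law $\mu$. Shifting $\lambda$ by one costs relative entropy $\eta\tanh(\eta/2)\le\eta^2/2$. By Pinsker's inequality, the second type's law is therefore within total variation $1/4$ of $\mu$. Thus $1\le2\mu(\text{dead})+1/4$, and again $K(x^u)\ge L/16$.

In Step 4, $\mathbb E|a_i|_q\le1/\eta=2\sqrt s$, so one flip changes $O(L/\sqrt s)$ tokens. Step 5 then gives radius $O(tL/\sqrt s)$. Since $\ln K(x^u)=O(s\log s)$, the result follows. ∎

## B Proofs for Capped Selection

The identity

$$\mathrm{kl}_+(p\|q)=\sup_{t\ge0}\big[tp-\ln(1-q+qe^t)\big]$$

shows that $\mathrm{kl}_+$ is jointly convex, nondecreasing in $p$ and nonincreasing in $q$.

### B.1 Proof of Theorem 4.1

The feasible set of (2) contains a strictly positive vector, and $t\ln t$ has derivative $-\infty$ at zero. Hence the unique minimizer $y$ is strictly positive. For every feasible $\pi$, first-order optimality gives

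$$F(\pi)-F(y)=\langle\nabla F(y),\pi-y\rangle+\mathrm{KL}(\pi\|y)\ge\mathrm{KL}(\pi\|y).\tag{6}$$

**Step 1: Couple the masks.** Align $x$ and $x'$ so that at most $d$ columns contain a substitution, insertion or deletion. Call these columns *bad*. In the substitution setting, use the identity alignment.

Draw the keep bits of each mask once per column. Each prompt uses the bits of the columns in which it has a token. Let $F,F'$ be the two objectives and $y,y'$ their minimizers. Let $B\subseteq[n]$ index the masks that keep a bad column. For $j\notin B$, including $j=0$, both prompts give the same fragment $z_j$.

A bad column present in $x$ contributes at most $3/k$ to $y(B)$, by its cap. The bits of a column absent from $x$ are independent of $y$, so its expected contribution is at most $1/k$. The same holds for $y'$. Consequently,

$$\mathbb Ey(B)\le\gamma,\qquad\mathbb Ey'(B)\le\gamma,\qquad\mathbb E\nu(B)\le\frac d{2k}=\frac\gamma6.$$

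**Step 2: Compare the programs.** Form $\tilde y$ from $y$ by moving all weight on $B$ to index 0. This vector is feasible for $x'$, since the weight on each matched column does not increase and the weight on each bad column is zero.

The move affects the objective in three ways:

- The loss term increases by at most $Ay(B)$.
- The term $y_0\ln(2y_0)$ increases by at most $2y(B)$, because its derivative is at most $1+\ln2$.
- Removing the KL terms on $B$ adds at most $\nu(B)-y(B)$, because $y_j\ln(y_j/\nu_j)\ge y_j-\nu_j$.

Hence

$$F'(\tilde y)\le F(y)+(A+1)y(B)+\nu(B).$$

Exchanging the prompts and using the optimality of $y$ gives

$$F(y)\le F'(y')+(A+1)y'(B)+\nu(B).$$

Combine these inequalities with (6) for $F'$ and take expectations:

$$\mathbb E\,\mathrm{KL}(\tilde y\|y')\le2(A+1)\gamma+\gamma/3\le(2A+3)\gamma.$$

**Step 3: Apply the base model.** Put $\varphi_j=f(z_j)$ for $j\notin B$ and $\varphi_j=0$ for $j\in B$. Then

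$$\tilde p:=\mathbb E\sum_j\tilde y_j\varphi_j\ge g(x)-\gamma,\qquad\tilde q:=\mathbb E\sum_jy'_j\varphi_j\le g(x').$$

Apply data processing to the two joint laws of the masks and the selected index, using a Bernoulli variable with mean $\varphi_j$. This gives $\mathrm{kl}_+(\tilde p\|\tilde q)\le\mathbb E\,\mathrm{KL}(\tilde y\|y')$. Monotonicity proves (3), and Pinsker's inequality gives the last statement. ∎

### B.2 Proof of Proposition 4.2

Let $T_1,\dots,T_k$ be disjoint witnesses. Divide the $n$ masks into $k$ blocks of size $2mk^w$. For the analysis, extend each block to an infinite independent sequence. In block $h$, select the first $m$ masks containing $T_h$.

The number of such masks in the original block is binomial with mean at least $2m$. By a Chernoff bound, the selection stays within the original block except with probability $e^{-m/4}$.

The $km$ selected masks are independent, and their bits outside the corresponding witness keep their original law. A position belongs to at most one $T_h$. The number of selected masks containing it is therefore stochastically dominated by $m+\operatorname{Bin}(km,1/k)$. This exceeds $3m$ with probability at most $e^{-m/3}$.

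Since $k\le N$, all these failure probabilities sum to at most $2Ne^{-m/4}\le1/20$. When no failure occurs, the uniform distribution $\pi$ on the selected masks is feasible. It has zero loss by monotonicity, and

$$\mathrm{KL}(\pi\|\nu)=\ln\frac{2n}{km}=\ln(4k^w)=\frac A{20}.$$

By (4), the minimizer then has expected loss at most $1/20$. Thus $1-p_A(x)\le1/10$. ∎

### B.3 Proof of Theorem 4.3

Write $K=K(x)$. By (1), $K/w\le\kappa(x)\le K$. The selected $k$ is at most $\max\{1,K/w\}$, so $x$ has $k$ disjoint witnesses. Proposition 4.2 gives $p_A(x)\ge0.9$.

Let $\psi=\min\{1,\ln(1/\tau)/\ln(2K)\}$ and $d=\lfloor cK\psi/w^3\rfloor$. We may assume $d\ge1$, which implies $\kappa(x)\ge4w$. Then $K/(4w^2)\le k\le K$ for every $U$, and $2A+3\le85w\ln(2K)$. Therefore

$$\gamma=\frac{3d}k\le\frac{12c\psi}w\le12c,\qquad(2A+3)\gamma\le1020c\ln(1/\tau).$$

Suppose that $\mathcal D(x,x')\le d$. A feasible weighting in Algorithm 2 for either prompt gives one for the other: keep its weights on matched columns and put weight 1 on bad columns. Hence $|\kappa(x)-\kappa(x')|\le d\le c\kappa(x)$. If both prompts use the same $U$, they select different values of $k$ with probability at most $|\log_2(\kappa(x)/\kappa(x'))|\le2c$.

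Let $g_U$ be the smoothed function conditional on $U$. Put $p_U=g_U(x)-12c$ when the two values of $k$ agree, and $p_U=0$ otherwise. By Theorem 4.1, $\mathrm{kl}_+(p_U\|g_U(x'))\le1020c\ln(1/\tau)$ for every $U$. Convexity and monotonicity give

$$\mathrm{kl}_+\big(g(x)-14c\,\big\|\,g(x')\big)\le1020c\ln(1/\tau)<0.1\ln(1/\tau).$$

If $g(x)\ge p_A(x)-\tau$, the first argument is at least $0.6$. If also $g(x')<\tau$, the left side is at least

$$\mathrm{kl}_+(0.6\|\tau)\ge0.6\ln(1/\tau)-\ln2\ge0.1\ln(1/\tau),$$

where we used $\tau\le1/4$. This is a contradiction, so $r_\tau(x)\ge d$. ∎

## C Proofs for the Case Studies

### C.1 Proof of Theorem 5.1

**Upper bound.** Let $N=wK$, and set $\mathcal O(z)=1$ when some token is visible at least $w$ times. Draw $x$ uniformly among the prompts in which each of the $K$ tokens occurs exactly $w$ times. Then $K(x)=K$.

After the kernel stops, continue revealing the remaining positions in increasing order. By exchangeability, the sequence of revealed tokens is a uniform arrangement of the same multiset. Put $\alpha=(\tau/(3K))^{1/w}$. The first $\lfloor\alpha N\rfloor$ tokens contain evidence with probability at most $K\alpha^w=\tau/3$.

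Independently draw $d=\lceil\alpha^{-1}\ln(3/\tau)\rceil$ uniform positions with replacement, forming a set $S$. A kept set $W$ with $|W|>\alpha N$ misses $S$ with probability at most $e^{-\alpha d}\le\tau/3$. Thus some pair $(x,S)$ satisfies

$$\Pr\big(\mathcal O(x_W)=1,\ W\cap S=\varnothing\big)\le2\tau/3.$$

Change every token in $S$ to obtain $x'$. A fragment of $x$ that shows a position of $S$ is not a fragment of $x'$. Hence $\operatorname{ov}(x,x')<\tau$, and Lemma 3.3 applies.

**Lower bound.** Put $\rho=(3w/K)^{1/w}$. By (1), $p_A(x)\ge1-(1-\rho^w)^{K/w}\ge1-e^{-3}>0.95$. Using the same mask for both prompts gives $g(x')\ge g(x)-\rho\mathcal D(x,x')$. If $g(x)\ge p_A(x)-\tau$ and $\mathcal D(x,x')\le0.45/\rho$, this is at least $1/4\ge\tau$. ∎

### C.2 Proof of Proposition 5.2

We use the spread lemma (Alweiss et al., 2021; Frankston et al., 2021), in the form of Mossel et al. (2022, Theorem 1.2). Let $Y$ be a random set of size at most $w$, where $w\ge2$. Suppose that $\Pr(T\subseteq Y)\le\delta^{|T|}$ for every $T$, where $\delta<1$. Then an independent random subset of rate $\min\{1,C_0\delta\log w\}$ contains a member of the support of $Y$ with probability at least $0.9$, for an absolute constant $C_0$.

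Fix $T$ with $1\le|T|\le w$. Let $x'$ differ from $x$ exactly on $T$, and let $f(z)$ indicate that $z$ agrees with $x$ on $T$. Under $x'$, all these tokens must arise from uniform replacement, so $g(x')\le|\mathcal V|^{-|T|}$. For the kept set $W$ at $x$, we obtain

$$\Pr(T\subseteq W)\le g(x)\le\left(\frac\Lambda{|\mathcal V|}\right)^{|T|}=\left(\frac1{|\mathcal V|}+\frac\rho{1-\rho}\right)^{|T|}\le(3\rho)^{|T|}.$$

Condition on $W$ containing a witness, and let $Y$ be one such witness. Then $\Pr(T\subseteq Y)\le2(3\rho)^{|T|}\le(6\rho)^{|T|}$. Sets with more than $w$ elements are never contained in $Y$. If $6\rho<1$, the spread lemma proves the claim. Otherwise, the stated rate is 1 for a sufficiently large $C$. ∎

## D Limitations

**Scope of the bounds.** The radius guarantee assumes monotone evidence of bounded width and a scorer that is correct on clean fragments. Theorem 4.1 needs neither assumption. Theorem 3.4 concerns masking kernels that must certify arbitrary base models from one estimated clean value. It does not constrain defenses that rewrite the prompt, use more information about the base model, or directly flag any prompt in which a trusted scorer finds a witness.

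**Practicality.** The results are asymptotic, and the constants are not optimized. The hard oracle is artificial and requires very long prompts. We report no experiments and claim no numerical improvement on short benchmarks such as AdvBench.
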